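\documentclass[12pt]{iopart}

\usepackage{iopams}

\newcommand{\vecr}{\mathbf{r}}
\newcommand{\vecc}{\mathbf{c}}
\newcommand{\vecp}{\mathbf{p}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecf}{\mathbf{f}}

\begin{document}

\title[Cluster minimization for a fixed potential]{NP-hardness of cluster minimization on prescribed sites for every nonconstant, piecewise continuous short-range potential}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The ``cluster minimization problem'' asks for the $N$ sites, out of a given finite set in three dimensions, on which identical particles have the least pair energy. It is known to be NP-hard for a step potential [A. B. Adib, J. Phys. A {\bf 38}, 8487 (2005)] and for certain power laws. It is shown here that finding an optimal configuration is strongly NP-hard for {\em every} fixed, nonconstant, piecewise continuous potential that approaches its limit at infinity as $\mathcal{O}(r^{-3})$. No condition of sign, monotonicity or computability is needed. A second proof, with coplanar sites, gives NP-hardness whenever the core or the tail of the potential is a repulsive logarithm or inverse power of rational exponent, up to corrections smaller by a power of $r$. The sites are part of the input throughout, and this and other limitations are discussed.
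\end{abstract}

\maketitle

This paper is concerned with the question of which pair potentials $u$ make it difficult to minimize the energy
\begin{equation} \label{U}
  U = \sum_{1\leq i<j\leq N} u(|\vecr_j - \vecr_i|)
\end{equation}
of $N$ identical classical particles, when the positions $\vecr_i$ are to be chosen from a given finite set of sites.

A proof of NP-hardness for a family of problems need only exhibit one difficult member. In the study of clusters, however, the potential is dictated by the material, and it is of little help to someone working with the Morse potential to learn that some other potential is intractable. One would like to know, for each $u$ separately, whether its particular shape could be exploited by an efficient algorithm. It will be shown that for short-range forces the answer is always negative, unless P $=$ NP.

The subject begins with Wille and Vennik \cite{wille85}, whose proof assigns an independent energy to each pair of sites. Adib \cite{adib05} observed that such energies need not have the form (\ref{U}), formulated the geometric problem, and proved it NP-hard. What follows falls into three parts: a review of what is known for fixed potentials, leading to the statement of two theorems; their proofs; and an account of what they leave undecided.

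Let $u:(0,\infty)\to\mathbb{R}$ be fixed once and for all. In the format of Garey and Johnson \cite{garey79}, the problem of Ref.~\cite{adib05} then reads:
\begin{quote}
{\tt [CLUSTER MINIMIZATION($u$)]} {\em Instance:} A finite set of sites $S\subset\mathbb{Q}^3$ and an integer $N<|S|$. {\em Problem:} Find $N$ distinct sites of $S$ for which the energy (\ref{U}) is least.
\end{quote}
Since this is a search problem, ``NP-hard'' means that an NP-complete problem can be solved in polynomial time with a subroutine for it. The problem will be called {\em strongly} NP-hard if the subroutine is needed only for sites in a simple cubic lattice $q^{-1}\mathbb{Z}^3$, with the integer $q$ and all coordinates bounded by a polynomial in $N$. In that case $|S|$ is also polynomial in $N$, so that the intractability refers to the number of particles.

The proof in Ref.~\cite{adib05} rests on the independent set problem for unit disk graphs \cite{clark90}, and applies to a repulsive step. Later work has added a few more potentials. Cevallos, Eisenbrand and Morell \cite{cevallos18} treated $u=-r^2$. Emmerich, Pereverdieva and Deutz \cite{epd26} treated $u=r^{-s}$ in the plane with $s$ as part of the input. Emmerich \cite{emmerich26} then obtained the fixed exponent $s=2$, noting that the argument extends to $s>2$, and Navarro and Emmerich \cite{navarro26} reached the Coulomb case $s=1$. The hardness results of Adamson {\em et al.} \cite{adamson21} for ionic crystals are of another kind, as the charges or force-field parameters come with the instance.

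The closest predecessors of the present work are Refs.~\cite{emmerich26,navarro26}. They build Ising spins from small groups of sites, join the spins into wires, and cancel unwanted fields by small deformations, and these ideas are also used below. Their estimates, however, depend on the multipole expansion of one particular power, and on a divergent repulsion that fixes the number of particles in each group. Neither is available for a general potential, which may be bounded, oscillating or purely attractive.

Call $u$ {\em piecewise continuous} if it has finitely many discontinuities, and is continuous from at least one side at each of them. The main result is the following.
\begin{quote}
{\bf Theorem 1.} {\em Let $u$ be piecewise continuous, with $u(r)=u_\infty+\mathcal{O}(r^{-3})$ as $r\to\infty$. Unless $u$ is constant, {\tt CLUSTER MINIMIZATION($u$)} is strongly NP-hard, with a lattice spacing $1/q$ that depends only on $u$.}
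\end{quote}
For constant $u$ every configuration is optimal, so the theorem classifies these potentials completely. It includes the Lennard-Jones, Morse, Buckingham, Yukawa and Gaussian potentials, steps and wells, and oscillating tails such as $\cos(r)/r^3$.

The second result allows long-range forces. Put $g_s(r)=r^{-s}/s$ for $s>0$, and $g_0(r)=-\ln r$.
\begin{quote}
{\bf Theorem 2.} {\em Let $s\geq0$ be rational, $a$ real, and $b,\kappa>0$. Suppose that $u(r)-a-b\,g_s(r)$ is either $\mathcal{O}(r^{-s+\kappa})$ as $r\to0$, or $\mathcal{O}(r^{-s-\kappa})$ as $r\to\infty$. Then {\tt CLUSTER MINIMIZATION($u$)} is NP-hard even for coplanar sites, and strongly so if $s>0$.}
\end{quote}
This supplies the rational exponents $0<s<1$ and $1<s<2$ not covered in Refs.~\cite{emmerich26,navarro26}, as well as the logarithm. Note also that a core of the stated form suffices whatever the tail may be.

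The proofs start from three NP-hard problems on graphs:
\begin{quote}
{\tt [INDEPENDENT SET]} {\em Instance:} A planar graph with all degrees equal to three, and an integer $K$. {\em Problem:} Are there $K$ pairwise nonadjacent vertices? (See \cite{mohar01}.)

{\tt [DENSEST SUBGRAPH]} {\em Instance:} A graph with all degrees at most three, and integers $K,M$. {\em Problem:} Are there $K$ vertices that span at least $M$ edges? (See \cite{feige97,sorge13}; this contains minimum bisection of cubic graphs \cite{bui87}.)

{\tt [MAX CUT]} {\em Instance:} A graph with all degrees at most three. {\em Problem:} Split the vertices into two classes with as many edges as possible between them. (See \cite{yannakakis78}.)
\end{quote}
The graphs may be assumed connected. For {\tt DENSEST SUBGRAPH} this is because the optima of the components, for all values of $K$, can be combined by dynamic programming.

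Throughout, constants (including those implied by $\mathcal{O}$) may depend on $u$ but not on the graph. The reductions never evaluate $u$. Each has finitely many rational numbers and signs built into it, and only their existence has to be proved.

We turn to the proof of Theorem 1. Subtracting $u_\infty$ shifts all $N$-particle energies equally, so let $u_\infty=0$. If the range $R=\sup\{r:u(r)\neq0\}$ is finite, piecewise continuity provides an interval $I=[r_0,r_0']$, with rational endpoints $r_0'>r_0>R/\sqrt2$, on which $u$ is nonzero and of one sign. Hence at least one of the following holds:
\begin{quote}
(i) the range is finite and $u>0$ on $I$;\\
(ii) the range is finite and $u<0$ on $I$;\\
(iii) the range is infinite and $u\leq0$ everywhere;\\
(iv) the range is infinite and $u(d)>0$ for some rational $d$.
\end{quote}

In all four cases the sites are placed along a common {\em frame} of straight lines. Take a graph, with parallel edges allowed, and number its vertices $1,\ldots,n$ and its edges $n+1,\ldots,\nu$. Fix a rational constant $D\geq0$ and a large integer $\ell\geq 2D$. For each vertex $i$, each edge $t$, and each endpoint $i$ of $t$, define respectively
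\begin{eqnarray*}
  X_i &=& \{(x,\,i\ell,\,i\ell):x\in\mathbb{R}\},\\
  Z_t &=& \{(t\ell,\,t\ell,\,z):z\in\mathbb{R}\},\\
  Y_{t,i} &=& \{(t\ell+D,\,y,\,i\ell+D):y\in\mathbb{R}\}.
\end{eqnarray*}
The line $Y_{t,i}$ passes both $X_i$ and $Z_t$ at a right angle and at distance $D$. These encounters will be called {\em crossings}, and the points of closest approach {\em crossing points}. All other pairs of lines are at least $\ell/2$ apart, and the crossing points on any one line are separated by nonzero multiples of $\ell$. An edge $t=\{i,j\}$ is thus represented by the path
\begin{equation} \label{path}
  X_i,\quad Y_{t,i},\quad Z_t,\quad Y_{t,j},\quad X_j
\end{equation}
with four crossings. (Representations of subdivided graphs by axis-parallel lines and boxes are known from Ref.~\cite{chlebik07}.) There are at most $3\nu$ lines, and each will carry $\mathcal{O}(\nu\ell)$ sites. The sum of $|u|$ over all pairs of sites at distance $\ell/5$ or more is therefore
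\begin{equation} \label{stray}
  \mathcal{O}\big((\nu^2\ell)^2\,\ell^{-3}\big)=\mathcal{O}(\nu^4/\ell),
\end{equation}
which falls below any prescribed constant when $\ell$ is a large multiple of $\nu^4$.

One elementary remark is needed for filling segments with sites. For a fixed positive integer $A$, every sufficiently large integer is a sum of terms $A$ and $A+1$. Moreover, the number of terms can be given either parity, by trading $A+1$ terms of the first kind for $A$ of the second.

{\em Case (i)} is a variant of the arguments of Refs.~\cite{adib05,clark90}. Build the frame of an instance of {\tt INDEPENDENT SET} with $D=0$, and keep only the segments between consecutive crossing points. Regarding the middle crossing point of $X_i$ as vertex $i$, we have a drawing of the graph. Choose $q$ so that $r_0$ and $r_0+1/q$ belong to $I\cap q^{-1}\mathbb{Z}$. Divide each segment into steps of these two lengths, with a site at both ends of every step, in such a way that each edge of the graph receives an even number of interior sites. Let $2j$ be the total number of interior sites.

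Consecutive sites have positive energy. All other pairs are at least $\sqrt2\,r_0>R$ apart, and have zero energy. Now, inserting two vertices into an edge raises the size of the largest independent set by exactly one \cite{poljak74}. Hence an optimal configuration of $N=K+j$ particles avoids consecutive sites if and only if the graph has $K$ independent vertices. This settles case (i).

{\em Cases (ii) and (iii)} will be treated together, by making the particles condense onto a few long rods. Rescale the energy, and the length by a rational factor, so that $u(1)=-1$. In case (ii) take $r_0$ as the unit, so that $u(r)=0$ for $r\geq\sqrt2$. Build the frame of an instance of {\tt DENSEST SUBGRAPH}. On each line mark $(\nu+2)\ell$ points at unit spacing, starting with the free coordinate in $[0,1)$ and passing through the crossing points.

In case (iii), the {\em rod} of a line consists of its marked points. Choose a rational $D$ with $u(D)<0$, so large that
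\begin{equation*}
  C=-\sum_{k,l\in\mathbb{Z}}u\big(\sqrt{D^2+k^2+l^2}\big)\leq\frac13 .
\end{equation*}
This is possible because the sum is $\mathcal{O}(1/D)$, and we have $C>0$. In case (ii), take $D=3$, and let the rod consist of the marked points together with their four nearest neighbors in $\mathbb{Z}^3$ off the line. It has five rows and a cross-section shaped like a plus sign. Two crossing rods then contain exactly one interacting pair, and we set $C=1$. In either case no pair of sites repels, and two fully occupied crossing rods attract with a strength between $C-\mathcal{O}(1/\ell)$ and $C$.

For a subset $A$ of one rod, with energy $U(A)$, define the excess $\Delta(A)=U(A)+\mu|A|$. The claim is that for suitable constants $\mu$ and $\Delta_*$:
\begin{quote}
(a) $\Delta(A)\leq\Delta_*$ if $A$ is the whole rod;\\
(b) $\Delta(A)\geq\Delta_*-\mathcal{O}(1/|A|)$ if $A$ is nonempty;\\
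(c) $\Delta(A)$ is at least the total attraction between $A$ and the (at most three) rods that cross its own, even if those are full.
\end{quote}

To verify this in case (iii), let $\mu=\sum_{m\geq1}|u(m)|$ and $\Delta_*=\sum_{m\geq1}m|u(m)|$. Identifying $A$ with a set of integers,
\begin{equation*}
  \Delta(A)=\sum_{m\geq1}|u(m)|\;\#\{x\in A: x+m\notin A\},
\end{equation*}
which gives (a). The term $m=1$ counts the maximal runs of consecutive sites in $A$. Thus $\Delta(A)\geq1\geq3C$ for nonempty $A$, which gives (c). If $\Delta(A)<\Delta_*$, there are fewer than $\Delta_*$ runs, and one of them has length at least $|A|/\Delta_*$. For each $m$ up to that length, $A$ meets all $m$ residue classes, and its last element in each class is counted in the sum. Since $m|u(m)|=\mathcal{O}(m^{-2})$, (b) follows.

In case (ii), let $\mu=9/5$ and $\Delta_*=5$. Suppose that $A$ meets $n_c$ cross-sections and has $n_r$ runs in its five rows altogether. The bonds of a cross-section form a tree, so $A$ contains at most $|A|-n_c$ transverse bonds. It contains exactly $|A|-n_r$ longitudinal ones. Hence
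\begin{equation*}
  \Delta(A)\geq n_c-|A|/5+n_r\geq n_r,
\end{equation*}
with equality throughout for the whole rod, which gives (a). If $n_r\leq4$, some row is empty, so that $n_c\geq|A|/4$ and $\Delta(A)\geq|A|/20$. Therefore $\Delta(A)\geq5$ whenever $|A|\geq100$, which gives (b). Finally, the attraction in (c) is the number $j\leq3$ of sites of $A$ that touch another rod. If these lie in different runs, then $\Delta(A)\geq n_r\geq j$. Otherwise $|A|\geq\ell\geq100$ and $\Delta(A)\geq5$. This proves the claim.

Let $L$ be the number of sites in a rod, and put $N=kL$. For a set $B$ of $k$ rods, let $c(B)$ be the number of crossings among them. By (a), filling these rods gives
\begin{equation*}
  U\leq-\mu N+k\Delta_*-C\,c(B)+\mathcal{O}(\nu/\ell).
\end{equation*}
Consider now an optimal configuration, and let $B_*$ consist of its $k$ most populated rods. The first $k-1$ of them leave at least $L$ particles for the remaining rods, so each rod of $B_*$ holds at least $L/(3\nu)\geq\ell/3$. Apply (b) to these rods, (c) to all the others, and Eq.~(\ref{stray}) to the pairs of rods that do not cross. The result is
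\begin{equation*}
  U\geq-\mu N+k\Delta_*-C\,c(B_*)-\mathcal{O}(\nu^4/\ell).
\end{equation*}
When $\ell$ is a large multiple of $\nu^4$, it follows that $B_*$ maximizes the integer $c(B)$.

It remains to choose $k$. We may assume $1\leq K<n$ and $K\leq M\leq\nu-n$, the other instances being trivial for a connected graph. Take $k=K+3M$. If $K$ vertices span at least $M$ edges, their rods and the paths (\ref{path}) of $M$ of these edges show that $c(B_*)\geq4M$.

Conversely, suppose $c(B_*)\geq4M$. Let $B_*$ contain $K'$ rods of type $X$, all five rods of exactly $M'$ paths, and $j$ further rods of type $Y$ or $Z$. An incomplete path has no more crossings within $B_*$ than it has interior rods in $B_*$, so
\begin{equation*}
  K+3M=K'+3M'+j,\qquad 4M\leq4M'+j .
\end{equation*}
These relations imply $K'\leq K$ and $M'+K-K'\geq M$. Also $K'\geq1$, since otherwise the crossings would form a forest and $c(B_*)<k\leq4M$. By connectedness we can add $K-K'$ vertices, each adjacent to one already chosen, and obtain $K$ vertices spanning at least $M$ edges. The optimal configuration therefore decides {\tt DENSEST SUBGRAPH}, and cases (ii) and (iii) are settled.

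The remaining case, and also Theorem 2, use chains of spins $\sigma_k=\pm1$ with internal energy $\sum_{i<j}J_{ij}\sigma_i\sigma_j$. A chain is {\em locked} if $J_{k,k+1}\sigma_k\sigma_{k+1}<0$ for all $k$. There are two locked states, opposite to each other and of equal internal energy. The usual domain-wall argument, employed also in Refs.~\cite{emmerich26,navarro26}, takes the following form.
\begin{quote}
{\bf Lemma 1.} {\em Suppose that, for some $\gamma>0$ and all $k$,
\begin{equation} \label{lock}
  |J_{k,k+1}|\geq\gamma+\sum_{i\leq k<j,\;j-i\geq2}|J_{ij}|.
\end{equation}
Suppose also that flipping spins of the chain changes the rest of the energy by less than $\gamma$. Then every state in which the chain is not locked lies more than $\gamma$ above the minimum.}
\end{quote}
Indeed, flipping all spins on one side of an unsatisfied bond lowers the internal energy by at least $2\gamma$. Note that the sum in (\ref{lock}) has at most $m$ terms with $j-i=m$.

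{\em Case (iv)} is built from {\em dimers}, i.e.\ pairs of sites $\vecc\pm\vecp$ with $|\vecp|=d/2$. A dimer holding one particle, at $\vecc+\sigma\vecp$, is a spin. Our chains will be rows of dimers centered on a line and perpendicular to it. A half-turn about the line flips all spins of such a row, so its energy has no terms linear in the spins, whatever $u$ may be. Two of its dimers at distance $r$, with an angle $\theta$ between their vectors, have the coupling
\begin{equation*}
  Q(r,\theta)=\frac12\Big[u\Big(\sqrt{r^2+d^2\sin^2(\theta/2)}\Big)-u\Big(\sqrt{r^2+d^2\cos^2(\theta/2)}\Big)\Big].
\end{equation*}

The first task is to find a spacing at which nearest neighbors dominate. Choose $r_1$ so large that $u$ is continuous on $[r_1/2,\infty)$, and that in any row with spacings at least $r_1/2$ the sum of $|u|$ between one site and the sites of the other dimers is less than $u(d)/4$. The function $Q(r,0)$ cannot vanish for all $r\geq r_1$. If it did, we would have $u(r)=u(\sqrt{r^2+jd^2})\to0$ as $j\to\infty$, and the range would be finite. The supremum of $r^3|Q(r,0)|$ over $r\geq r_1$ is thus positive and finite. Let $\rho\geq r_1$ be a rational point at which at least two thirds of it is attained. Then
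\begin{equation*}
  \sum_{m\geq2}m\,|Q(m\rho,0)|\leq\frac32\Big(\frac{\pi^2}{6}-1\Big)|Q(\rho,0)|<0.97\,|Q(\rho,0)| .
\end{equation*}
Now $Q$ is continuous for $r\geq r_1/2$, and is $\mathcal{O}(r^{-3})$ uniformly in $\theta$. By dominated convergence there are $\gamma>0$ and a rational $\eta\in(0,1/2)$ with the following property. Every row whose spacings are within $\eta\rho$ of $\rho$, and whose consecutive vectors make angles of at most $\eta$, satisfies (\ref{lock}), and its nearest-neighbor couplings have the sign of $Q(\rho,0)$. Let $\zeta=\pm1$ be the opposite sign, so that $\sigma_{k+1}=\zeta\sigma_k$ in a locked row.

The second task is to find a crossing at which two rows are weakly coupled, but with a coupling that does not cancel. Consider two infinite rows with centers $(x_k,0,0)$ and $(0,y_l,D)$, $k,l\in\mathbb{Z}$, and with all vectors equal to $(0,0,d/2)$. Take $x_k=x+k\rho$ and $y_l=y+l\rho$, except that each of $x_0$ and $y_0$ may be increased by $\eta\rho$. For given $x,y$ this makes four variants. In locked states $\sigma_k=\zeta^k\sigma$ and $\tau_l=\zeta^l\tau$, the interaction of the rows has the form
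\begin{equation} \label{crossing}
  \mathrm{const}+h\sigma+h'\tau+J_*\sigma\tau,\qquad J_*=\sum_{k,l}\zeta^{k+l}F(x_k,y_l),
\end{equation}
where
\begin{equation*}
  4F(x,y)=2u(|(x,y,D)|)-u(|(x,y,D+d)|)-u(|(x,y,D-d)|).
\end{equation*}
The sum of $|u|$ between the sites of the two rows is $\mathcal{O}(1/D)$, uniformly in $x$, $y$ and the variant. Moreover, $F(0,0)\neq0$ for arbitrarily large rational $D$. Otherwise $u$ would be affine, hence zero, along every distant rational progression of step $d$, and by continuity the range would be finite. Fix such a $D$ for which the sum of $|u|$ is less than $\omega=\min(\gamma,u(d))/20$.

In the alternating sum of $J_*$ over the four variants only the term $k=l=0$ survives, leaving
\begin{equation*}
  F(x,y)-F(x+\eta\rho,y)-F(x,y+\eta\rho)+F(x+\eta\rho,y+\eta\rho).
\end{equation*}
Summed over $x,y\in\{0,\eta\rho,\ldots,j\eta\rho\}$, this expression telescopes and tends to $F(0,0)\neq0$ as $j\to\infty$. Hence $J_*\neq0$ for some such $x,y$ and some variant. Fix that choice as the {\em reference crossing}. The sign of $J_*$ and the fields $h,h'$ are beyond our control, and the construction must be made insensitive to them.

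Given an instance of {\tt MAX CUT}, replace every edge by two parallel copies and build the frame. Call the part of a line within $\ell/4$ of a crossing point a {\em window}. In the two windows of each $X$--$Y$ crossing, put the dimers of a translate of the reference crossing. Do the same at each $Z$--$Y$ crossing, after interchanging the first and third coordinates. In both situations the $Y$ line plays the part of the second row.

Join consecutive windows on each line by further dimers, at spacings $\rho$ and $\rho+1/q$. Along the way, turn $\vecp$ about the line in steps of at most $\eta$, until it agrees up to sign with the reference vector of the next window. A fixed finite set of rational vectors suffices for this, as rational points are dense on a circle of radius $d/2$. Here $q$ is a common denominator of these vectors and of $\rho$, $\eta\rho$ and $D$, so all sites lie in $q^{-1}\mathbb{Z}^3$.

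Label the two locked states of a row by $T=\pm1$. In each window the row realizes one of the states $\sigma$ (or $\tau$) of Eq.~(\ref{crossing}), equal either to $T$ or to $-T$. {\em This sign can be prescribed separately in every window.} For the first window it is a matter of labeling. For each later one, an extra half-turn of $\vecp$ in the preceding gap leaves the sites of the window in place and reverses the sign. Prescribe as follows. Along each path (\ref{path}), the three interior rows have sign $+$ at their first crossing and $-$ at their second. The rows $X_i$ and $X_j$ both have sign $\chi$, where $\chi=+1$ for one copy of the edge and $\chi=-1$ for the other.

Let $N$ be the number of dimers. Two sites on different rows are at least $\ell/5$ apart unless they belong to the two windows of one crossing, and we make (\ref{stray}) smaller than $\omega$. The sum of $|u|$ between a site and all sites of other dimers is then less than $u(d)/4+2\omega<u(d)/2$. If a dimer held two particles, another would be empty, and moving one of the two there would lower the energy. So in an optimal configuration every dimer holds one particle. A row has at most six crossings, so flipping its spins changes its interaction with the other rows by less than $7\omega<\gamma$. By Lemma 1, every row is locked.

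For locked rows, the energy is a constant plus the sum of (\ref{crossing}) over all crossings, up to an error $\mathcal{O}(\nu^4/\ell)$. This error comes from (\ref{stray}) and from truncating the reference crossings to their windows. The fields cancel exactly, since each row plays the same part at all of its crossings and has as many signs $+$ as $-$. Writing $T_1',T_2',T_3'$ for the states of its interior rows, the path (\ref{path}) contributes
\begin{equation*}
  J_*\,\big(\chi T_iT_1'-T_1'T_2'-T_2'T_3'-\chi T_3'T_j\big).
\end{equation*}
As the interior states vary, the four terms in parentheses take all sign patterns whose product is $-T_iT_j$. The least contribution is therefore $-4|J_*|$ if $T_i\neq T_j$ and $-2|J_*|$ if $T_i=T_j$, whatever the sign of $J_*$. Counting both copies, each edge that is cut lowers the energy by $4|J_*|$. Take $\ell$ to be so large a multiple of $\nu^4$ that the error is less than $|J_*|$. The states $T_i$ of an optimal configuration then define a maximum cut, which settles case (iv).

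In all four cases the sites are computed in polynomial time, lie in a fixed cubic lattice, and have coordinates polynomial in $N$. Theorem 1 follows, q.e.d.

For Theorem 2, the estimate (\ref{stray}) may fail and the third dimension is not available. In exchange we know the potential explicitly, so that the field on each spin can be tuned. It is convenient to isolate a statement about spins in the plane. Given an even function $J$ on $\mathbb{R}^2\setminus\{0\}$, consider energies
\begin{equation} \label{ising}
  H(\sigma)=\sum_{1\leq i<j\leq m}J(\vecc_i-\vecc_j)\,\sigma_i\sigma_j+\sum_{i=1}^m h_i\sigma_i .
\end{equation}
Call $J$ {\em hard} if, from a planar cubic graph with $n$ vertices, one can compute in polynomial time distinct points $\vecc_i\in\mathbb{Z}^2$, rational fields $h_i$, and an integer $P$ polynomially bounded in $n$, with two properties. First, $m$, $|\vecc_i|$ and $|h_i|$ are at most $P$. Second, a maximum independent set can be read off in polynomial time from any $\sigma$ with $H(\sigma)\leq\min H+1/P$.
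\begin{quote}
{\bf Lemma 2.} {\em Let $J$ be smooth, even, homogeneous of rational degree $-\alpha\leq-2$, and positive somewhere. Then $J$ is hard.}
\end{quote}

In the proof we may use rational points with a polynomially bounded common denominator. Dilating by that denominator multiplies all couplings by one factor, and the fields can be rescaled accordingly and rounded.

Suppose first that $\alpha\geq3$. The set where $J>0$ is an open cone, so after a rational linear change of coordinates $J$ is positive on both axes. Since $\sum_{j\geq2}j^{1-\alpha}<1$, there are $\gamma>0$ and a small $\eta$, the reciprocal of an integer, such that every horizontal or vertical chain with spacings in $[1-\eta,1+\eta]$ satisfies (\ref{lock}). Its locked states alternate in sign.

The reference junction is now shaped like an inverted T. It has a horizontal chain at the points $(k,0)$, $k\in\mathbb{Z}$, in which the point $k=0$ may be moved to $(\eta,0)$. It has a vertical chain at the points $(x,D+l)$, $l=0,1,\ldots$, in which the point $l=0$ may be omitted. Choose an integer $D$ so large that the sum of $|J|$ between the two chains is less than $\omega=\gamma/20$, for all $x$ and all four variants. In the locked states $(-1)^k\sigma$ and $(-1)^l\tau$ the interaction is $J_*\sigma\tau$, and the alternating sum of $J_*$ over the variants is $J(x,D)-J(x-\eta,D)$. This is nonzero for some $x\in\eta\mathbb{Z}$, because $J(x,D)$ is positive at $x=0$ and tends to zero at infinity. Fix such an $x$, a variant with $J_*\neq0$, and a rational $h$ with $|J_*|<h<3|J_*|$.

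Every planar graph has a visibility representation on an integer grid of polynomial size, computable in polynomial time \cite{rosenstiehl86,tamassia86}. In it the vertices are disjoint horizontal segments, and each edge is a vertical segment that joins the segments of its endpoints and meets no other horizontal one. Lengthen the horizontal segments slightly, shift the vertical ones to distinct abscissae, and dilate. In this way disjoint segments, and distinct junctions, come to lie at least $\ell$ apart, in a drawing of size $\ell$ times a polynomial in $n$.

Within $\ell/4$ of the lower end of each vertical segment, place a translate of the reference junction. At the upper end place its image under a half-turn, which has the same $J_*$ because $J$ is even. Join consecutive windows on each segment by steps $1$ and $1+\eta$. On a vertical segment, choose the parity of the number of steps so that its couplings to the two horizontal chains have opposite signs. Finally, put the field $h$ on the first spin of each horizontal chain, and let that spin be the label $T_i$ of the chain.

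As in (\ref{stray}), the couplings between different chains outside the junctions sum to at most a polynomial in $n$ divided by $\ell$. A polynomially large $\ell$ makes this smaller than any prescribed constant, in particular than $\omega$. Flipping spins of one chain then changes the rest of the energy by less than $2(3\omega+h+\omega)<\gamma$. By Lemma 1, all states within $\gamma$ of the minimum are locked.

The chain of an edge $\{i,j\}$, in state $T'$, contributes $\pm J_*T'(T_i-T_j)$, whose minimum over $T'$ is $|J_*|(T_iT_j-1)$. Put $n_i=(1+T_i)/2$. Since the graph is cubic, the energy minimized over the edge chains is, apart from an additive constant and an arbitrarily small error,
\begin{equation*}
  4|J_*|\sum_{\mathrm{edges}\;\{i,j\}}n_in_j-\big(6|J_*|-2h\big)\sum_i n_i .
\end{equation*}
This is Barahona's encoding of independent sets \cite{barahona82}, with $0<6|J_*|-2h<4|J_*|$. If the set $\{i:n_i=1\}$ contains an edge, removing an endpoint lowers the energy by a fixed positive amount. If it is independent but not maximum, replacing it by a maximum one does the same. This proves the lemma for $\alpha\geq3$.

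For $\alpha<3$, choose an integer vector $\vecv$ with $J(\vecv)>0$, and put $J'=-(\vecv\cdot\nabla)^2J$. There is a line parallel to $\vecv$, missing the origin, on which $J$ takes a positive value. As $J$ tends to zero at both ends of that line, it is not convex there, so $J'$ is positive somewhere. The degree of $J'$ is $-\alpha-2$, and hence $J'$ is hard by the case already proved.

Take an instance $H'$ for $J'$, with parameter $P$. Replace each $\vecc_i$ by the two points $\vecc_i\pm\delta\vecv$, with fields $4\delta^2h_i$ and $0$. Let $1/\delta$ be a large multiple of $P^2$. If the two spins of a pair are equal, flipping the second lowers the energy by $2(2\delta)^{-\alpha}J(\vecv)-\mathcal{O}(P)>1$. So near the minimum the spins of each pair are $\sigma_i$ and $-\sigma_i$. The coupling of two pairs at separation $\vecc$ is then
\begin{equation*}
  2J(\vecc)-J(\vecc+2\delta\vecv)-J(\vecc-2\delta\vecv)=4\delta^2J'(\vecc)+\mathcal{O}(\delta^4).
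\end{equation*}
Thus $H=\mathrm{const}+4\delta^2[H'+\mathcal{O}(\delta^2P^2)]$ on these states, and a state within $2\delta^2/P$ of $\min H$ yields one within $1/P$ of $\min H'$. Hence $J$ is hard, q.e.d.

We can now prove Theorem 2, beginning with $u=g_s$. For $\vecc=(x,y)$, the function
\begin{equation*}
  J(\vecc)=-\frac{\partial^2}{\partial x^2}\,g_s(|\vecc|)=\frac{1}{|\vecc|^{s+2}}\Big(1-(s+2)\frac{x^2}{|\vecc|^2}\Big)
\end{equation*}
is positive on the $y$ axis, so it is hard by Lemma 2. Take a corresponding instance (\ref{ising}). Let $\Lambda$ be a large multiple of $P^4$, and $M=\lceil\Lambda^{s+2}\rceil$. The sites consist of $M$ auxiliary points $(0,-\Lambda-j/M)$, $j=1,\ldots,M$, and of $m$ dimers $\vecc_i\pm\varepsilon\vecp_i$ with $\vecp_i=(1,\theta_i)$. The number of particles is $N=M+m$. The length $\varepsilon\leq1/8$, the reciprocal of an integer, will be fixed shortly.

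The auxiliary particles exert a strong vertical force, so that a slight tilt $\theta_i$ gives a dimer any desired field. Let $\vecf_i$ be the gradient at $\vecc_i$ of the potential created by particles at the auxiliary points and at the other centers $\vecc_j$. From $g_s'(r)=-r^{-s-1}$ we find
\begin{equation*}
  \vecf_i=\big(\mathcal{O}(P),\;-\Lambda+\mathcal{O}(P)\big).
\end{equation*}
Solve the linear equation $\vecf_i\cdot\vecp_i=\varepsilon h_i$ for $\theta_i$, and replace the solution by a multiple of $\varepsilon/\Lambda^2$ within $\varepsilon/\Lambda^2$ of it. Then $\theta_i=\mathcal{O}(P/\Lambda)$ uniformly in $\varepsilon$, and in particular $|\vecp_i|\leq2$.

Apart from the two sites of a dimer, all pairs of sites are at distances between $1/M$ and $\mathcal{O}(\Lambda)$. The sum of $|g_s|$ over these pairs therefore has a bound $W$ that is polynomial in $\Lambda$ and independent of $\varepsilon$. Choose $\varepsilon\leq1/\Lambda$ with $g_s(4\varepsilon)>2W+1$. For $s>0$ a polynomially large $1/\varepsilon$ suffices, and for $s=0$ one with polynomially many digits. Any configuration with a doubly occupied dimer now lies more than $1$ above the minimum. In every other configuration, the value of $N$ forces all auxiliary points to be occupied and each dimer to hold one particle.

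Expand the energy of such a configuration in $\varepsilon$. The first-order term is $\varepsilon\sum_i\sigma_i\,\vecf_i\cdot\vecp_i$. The second-order terms involving a single dimer are constant, because $\sigma_i^2=1$. Those involving two dimers are $\varepsilon^2\sigma_i\sigma_j[J(\vecc_i-\vecc_j)+\mathcal{O}(P/\Lambda)]$. The remainder is $\mathcal{O}(\varepsilon^3P^2)$, since the third derivatives of the auxiliary potential are $\mathcal{O}(M\Lambda^{-s-3})=\mathcal{O}(1)$. Consequently
\begin{equation*}
  U=\mathrm{const}+\varepsilon^2\big[H(\sigma)+\mathcal{O}(P^3/\Lambda)\big].
\end{equation*}
By the choice of $\Lambda$, the error in brackets is at most $1/(4P)$. Every configuration within $\varepsilon^2/(2P)$ of the minimum therefore reveals a maximum independent set.

For a general $u$ as in Theorem 2, dilate these sites by a factor $\lambda$. The hypothesis gives
\begin{equation*}
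  u(\lambda r)=\mathrm{const}+b\lambda^{-s}\big[g_s(r)+\mathcal{O}(\lambda^{\pm\kappa}r^{-s\pm\kappa})\big],
\end{equation*}
with a constant independent of $r$. The upper signs apply to a core and small $\lambda r$, and the lower signs to a tail and large $\lambda r$. Take $\lambda^{\pm1}$ to be a sufficiently high fixed power of $\varepsilon/\Lambda$. Then all distances are in the required regime, and the errors in brackets sum to less than $\varepsilon^2/(4P)$ over all pairs. An optimal configuration for $u$ is thus within $\varepsilon^2/(2P)$ of optimal for $g_s$ on the undilated sites. All coordinates are computed in polynomial time, and for $s>0$ they and their common denominator are polynomial in $N$. This proves Theorem 2, q.e.d.

These results have limitations, the first of which is unavoidable: some hypothesis on $u$ is necessary. Let $u$ be a polynomial in $r^2$ with rational coefficients and $u(r)>u(0)$ for $r>0$. Let $S'$ be optimal, and put $\phi(\vecr)=\sum_{\vecr''\in S'}u(|\vecr-\vecr''|)$. Moving a particle from $\vecr\in S'$ to an empty site $\vecr'$ cannot lower the energy, so
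\begin{equation*}
  \phi(\vecr')-\phi(\vecr)\geq u(|\vecr'-\vecr|)-u(0)>0 .
\end{equation*}
Thus $S'$ is separated from the other sites by a polynomial of fixed degree, i.e.\ by a hyperplane in a space of monomials of fixed dimension. Such subsets can be listed in polynomial time, and the problem is tractable (for $u=r^2$ compare Ref.~\cite{aggarwal91}). Between these potentials and those of the two theorems lie cases not decided here, such as the pure attraction $u=-1/r$.

Second, the proof of Theorem 1 uses all three dimensions, whereas the sites of Ref.~\cite{adib05} and of Theorem 2 are coplanar. It cannot hold on a line unless P $=$ NP, since the potentials $r^{-s}$ are tractable there \cite{emmerich-line}. Third, both theorems concern finding an optimal configuration, as in Ref.~\cite{adib05}. References~\cite{emmerich26,navarro26} also compute an energy threshold for their decision problem, which requires evaluating the potential.

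Finally, although the sites of Theorem 1 belong to a fixed simple cubic lattice, the instance specifies which lattice points are available. The subproblem proposed in Ref.~\cite{adib05}, in which the lattice is fixed and the potential varies, is a different question and is not addressed here. Nor do the theorems concern a free cluster with a fixed potential. Such an instance is described by $N$ alone, and with $N$ in unary its energy threshold problem is not NP-hard unless the polynomial hierarchy collapses \cite{navarro26}.

In summary, the intractability of cluster minimization on prescribed sites in three dimensions owes nothing to a special choice of short-range interaction. Among piecewise continuous potentials with an $\mathcal{O}(r^{-3})$ tail, the constants are trivial and all the others are strongly NP-hard. Potentials with a repulsive logarithmic or inverse-power core or tail, in the sense of Theorem 2, are NP-hard already in the plane.

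\begin{thebibliography}{99}

\bibitem{wille85} Wille L T and Vennik J 1985 {\em J. Phys. A: Math. Gen.} {\bf 18} L419

\bibitem{adib05} Adib A B 2005 NP-hardness of the cluster minimization problem revisited {\em J. Phys. A: Math. Gen.} {\bf 38} 8487

\bibitem{garey79} Garey M R and Johnson D S 1979 {\em Computers and Intractability} (San Francisco: Freeman)

\bibitem{clark90} Clark B N, Colbourn C J and Johnson D S 1990 Unit disk graphs {\em Discrete Math.} {\bf 86} 165

\bibitem{cevallos18} Cevallos A, Eisenbrand F and Morell S 2018 Diversity maximization in doubling metrics {\em Proc. ISAAC 2018} (LIPIcs {\bf 123}) 33

\bibitem{epd26} Emmerich M T M, Pereverdieva K and Deutz A 2026 On the complexity of minimum Riesz $s$-energy subset selection in Euclidean and ultrametric spaces, arXiv:2605.04715

\bibitem{emmerich26} Emmerich M 2026 Riesz energy subset selection in the Euclidean plane is NP-hard: a reduction from the Ising model on planar cubic graphs, arXiv:2608.23506

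\bibitem{navarro26} Navarro P and Emmerich M 2026 Computational complexity and energy landscapes of Coulomb crystals, arXiv:2611.30657

\bibitem{adamson21} Adamson D, Deligkas A, Gusev V and Potapov I 2021 On the hardness of energy minimisation for crystal structure prediction {\em Fundam. Inform.} {\bf 184} 181

\bibitem{mohar01} Mohar B 2001 Face covers and the genus problem for apex graphs {\em J. Combin. Theory} B {\bf 82} 102

\bibitem{feige97} Feige U and Seltser M 1997 On the densest $k$-subgraph problem, technical report, Weizmann Institute

\bibitem{sorge13} Sorge M 2013 A more complicated hardness proof for finding densest subgraphs in bounded degree graphs, arXiv:1306.6598

\bibitem{bui87} Bui T N, Chaudhuri S, Leighton F T and Sipser M 1987 Graph bisection algorithms with good average case behavior {\em Combinatorica} {\bf 7} 171

\bibitem{yannakakis78} Yannakakis M 1978 Node- and edge-deletion NP-complete problems {\em Proc. 10th ACM Symp. on Theory of Computing} p 253

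\bibitem{chlebik07} Chleb\'{\i}k M and Chleb\'{\i}kov\'a J 2007 The complexity of combinatorial optimization problems on $d$-dimensional boxes {\em SIAM J. Discrete Math.} {\bf 21} 158

\bibitem{poljak74} Poljak S 1974 A note on stable sets and colorings of graphs {\em Comment. Math. Univ. Carolinae} {\bf 15} 307

\bibitem{rosenstiehl86} Rosenstiehl P and Tarjan R E 1986 Rectilinear planar layouts and bipolar orientations of planar graphs {\em Discrete Comput. Geom.} {\bf 1} 343

\bibitem{tamassia86} Tamassia R and Tollis I G 1986 A unified approach to visibility representations of planar graphs {\em Discrete Comput. Geom.} {\bf 1} 321

\bibitem{barahona82} Barahona F 1982 On the computational complexity of Ising spin glass models {\em J. Phys. A: Math. Gen.} {\bf 15} 3241

\bibitem{aggarwal91} Aggarwal A, Imai H, Katoh N and Suri S 1991 Finding $k$ points with minimum diameter and related problems {\em J. Algorithms} {\bf 12} 38

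\bibitem{emmerich-line} Emmerich M T M 2026 Polynomial-time Riesz-energy subset selection for ordered point sets on lines and $\ell_1$-staircases, arXiv:2606.16946

\end{thebibliography}

\end{document}
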